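# The Cost of Stability in Truck Platooning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Trucks that join a common path at different places and times can save fuel by waiting for one another, but there may be no way of sharing the resulting cost that every coalition accepts. This article asks how large a subsidy is then needed, compared with the savings that platooning creates. We work in the model of Bouchery, Hezarkhani and Stauffer. First, we show that for every non-linear traveling cost function, some game with at most two entry points has an empty core. Second, we prove that if the traveling cost is concave in the platoon size, a subsidy of twice the savings always restores stability, for any number of trucks and entry points. Over the class of concave functions, the constant two is best possible. Third, we show that over the class of sub-additive functions no constant suffices. Finally, we give two small examples based on the Port of Rotterdam.

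KEYWORDS: Platooning, Cost Sharing, Core, Cost of Stability, Integrality Gap.

## 1 Introduction

Truck platooning is most valuable when independent operators cooperate, and they will do so only if they agree on how to share its cost. Bouchery et al. (2022) model this situation as a cooperative game. Trucks enter a common path at different points, may delay their departure at a linear cost, and enjoy economies of scale wherever they drive together. The authors show by an example that the core of this game can be empty. They suggest that concave traveling costs might allow stronger results.

A platform that faces an empty core can still keep all operators on board by charging less than the total cost, with a public authority paying the difference. Such a subsidy could be compared with the total cost, but this says little here. The average saving in the Rotterdam study of Bouchery et al. (2022) is 2.4% of the cost, so a subsidy of a few percent may exceed the entire benefit of the platform.

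We therefore ask the following question: *how many euros of subsidy can be needed for each euro that platooning saves?* The savings are a difference between fuel gains and waiting costs, and the two may almost cancel. It is thus not clear that any bound exists.

For concave traveling costs, we show that the worst-case answer is exactly two. For general sub-additive costs, it is infinite. We also show that the answer is zero only for linear costs, that is, only when platooning saves nothing.

## 2 Literature Review and Contributions

Three streams of literature relate to our work. They concern cost sharing in platooning and lot-sizing, the cost of stability, and the combinatorial tools that we use.

Sun and Yin (2019) study the stable sharing of platooning benefits among vehicles with a common trip. Bouchery et al. (2022) add heterogeneous starting times and locations. They prove that the core is non-empty when only consecutive platoons are allowed, and also when waiting is free and the cost per truck is non-increasing in the platoon size. Their example of an empty core uses a non-concave cost. With one entry point, their game is an economic lot-sizing game. Such games have a non-empty core for affine ordering costs (Van den Heuvel et al., 2007) and for concave ones (Chen and Zhang, 2016; Gopaladesikan et al., 2012). Primal-dual guarantees are known for multi-stage inventory problems (Levi et al., 2006), but they are relative to total cost and give no bound relative to savings.

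The smallest stabilizing subsidy is known as the cost of stability (Bachrach et al., 2009; see also Caprara and Letchford, 2010). In packing and partitioning games it is governed by an integrality gap (Deng et al., 1999). Meir et al. (2013) and Bousquet et al. (2015) bound this gap by width parameters of an interaction graph. These bounds are not constant in our setting, as any two trucks may interact.

Our upper bound uses the fractional local ratio technique of Bar-Yehuda et al. (2006). It also relies on an exchange property that resembles the ABA-free condition of Keszegh and Pálvölgyi (2019), with an additional time dimension. One step of our Lemma 3 is analogous to the theorem of Keszegh (2021) that a pairwise intersecting ABA-free family can be hit by two points.

Our contribution is threefold. First, we characterize the cost functions that guarantee a non-empty core (Theorem 1). The positive results for concave lot-sizing games fail for every non-linear function once there is a second entry point. Second, we determine the exact worst-case ratio of subsidy to savings for concave costs (Theorems 2 and 3). Third, we show that this ratio is unbounded for sub-additive costs (Theorem 4). We know of no earlier constant bound on this ratio for platooning games with both waiting costs and several entry points.

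## 3 Model Formulation

We use the model of Bouchery et al. (2022). Each truck $i$ in a finite set $N$ enters the common path at distance $d_i>0$ from the destination and has an earliest arrival time $t_i$. The *entry points* are the distinct values of $d_i$. A group of $k$ trucks pays $f_k$ per unit of distance, where $f$ is defined on all non-negative integers, is non-decreasing and sub-additive, and satisfies $f_0=0$. We call $f$ *linear* if $f_k=kf_1$ for all $k$, and *affine* if $f_k=K+ak$ for all $k\ge1$.

Let $n_S(y)=|\{i\in S:d_i\ge y\}|$. With waiting cost rate $p$, a platoon $S$ costs

$$Z_S=\int_0^\infty f_{n_S(y)}\,dy+p\sum_{i\in S}\Big(\max_{j\in S}t_j-t_i\Big).$$

In the platooning game $(N,C)$, the cost $C(S)$ is the least cost of a partition of $S$ into platoons. Outside Section 6 we set $p=1$. This amounts to rescaling time if $p>0$, and to making all $t_i$ equal if $p=0$. A *batch* is a set of trucks with the same $d_i$ and the same $t_i$.

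**Definition 1 (Minimum subsidy).** *A vector $\varphi\in\mathbb R^N$ is stable if $\sum_{i\in S}\varphi_i\le C(S)$ for all $S\subseteq N$. The minimum subsidy $\sigma$ is the least value of $C(N)-\sum_{i\in N}\varphi_i$ over stable vectors. The savings are $V=f_1\sum_{i\in N}d_i-C(N)$.*

The core is non-empty if and only if $\sigma=0$.

### 3.1 From costs to savings

Let $g(k)=kf_1-f_k$ and $\gamma(k)=g(k)-g(k-1)$. The function $g$ is super-additive, satisfies $g(0)=g(1)=0$, and has bounded increments $0\le\gamma(k)\le f_1$. We call any function with these three properties a *savings function*. Every savings function arises from a valid cost $f_k=ck-g(k)$ with $c$ large, and $f$ is concave exactly when $g$ is convex.

It suffices to specify a savings function on a range $\{0,\dots,L\}$. It can then be extended by splitting larger groups optimally, or linearly if convexity is to be preserved.

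Let $d_{(k)}(S)$ be the $k$-th largest distance in $S$, or zero if $|S|<k$. The travel savings of $S$ are

$$G(S)=\int_0^\infty g(n_S(y))\,dy=\sum_{k\ge1}\gamma(k)\,d_{(k)}(S).\tag{1}$$

We call the numbers $t_i$ *dates*. A *dated platoon* is a pair $(S,\tau)$, where $S\ne\emptyset$ and $\tau$ is a date with $\tau\ge t_i$ for all $i\in S$. Its *value* is

$$v(S,\tau)=G(S)-\sum_{i\in S}(\tau-t_i).$$

Then $V$ is the largest total value of pairwise disjoint dated platoons. The linear relaxation of this problem is

$$V^*=\max\Big\{\sum_{(S,\tau)}v(S,\tau)\,x_{S,\tau}\;:\;\sum_{(S,\tau):\,i\in S}x_{S,\tau}\le1\ \ \forall i\in N,\quad x\ge0\Big\}.\tag{2}$$

The next lemma is a standard consequence of duality.

**Lemma 1.** *We have $\sigma=V^*-V$.*

The proofs of all results are collected in Appendix A.

## 4 Non-emptiness of the Core

We first ask for which cost functions a subsidy is never needed.

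**Theorem 1.** *Fix a traveling cost function $f$.*

*(i) All games in which the $t_i$ are equal have a non-empty core if and only if $f_k/k$ is non-increasing.*

*(ii) Suppose $f_2<2f_1$. All games with one entry point have a non-empty core if and only if $f$ is concave.*

*(iii) All games with at most two entry points have a non-empty core if and only if $f$ is linear.*

Sufficiency is due to Bouchery et al. (2022) in (i) and to Chen and Zhang (2016) in (ii). The main point is necessity in (iii) for concave $f$. In our construction, the trucks at the near entry point have two good timetables, and these are interleaved. A fractional solution runs each of them with weight one half and lets the far trucks use them in a combination that no single timetable offers. Example 2 shows the same mechanism with six trucks.

## 5 Subsidies and Savings

### 5.1 An upper bound for concave costs

Concavity does not make (2) integral, but it gives structure to an optimal solution. A platoon $S$ with positive weight in an optimal solution must have the date $\tau_S=\max_{i\in S}t_i$, so we omit dates in this subsection.

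**Lemma 2.** *If $f$ is concave, then (2) has an optimal solution in which any two platoons $S,T$ of positive weight satisfy the following.*

*(a) If $\tau_S=\tau_T$, then $S\subseteq T$ or $T\subseteq S$.*

*(b) If $\tau_S\le\tau_T$, $w\in T\setminus S$ and $t_w\le\tau_S$, then $d_u<d_w$ for all $u\in S\setminus T$.*

*(c) If $f$ is affine, $\tau_S<\tau_T$, $w\in T\setminus S$ and $t_w\le\tau_S$, then $d_u<d_w$ for all $u\in S$.*

Platoons can be arbitrarily large. Still, there is always one whose conflicts are all accounted for by three trucks.

**Lemma 3.** *Let $\mathcal F$ be a non-empty family of platoons of positive weight in the solution of Lemma 2. There are $S\in\mathcal F$ and a set $H$ of at most three trucks such that every $T\in\mathcal F$ that meets $S$ also meets $H$. Two trucks suffice if $f$ is affine, and one suffices if there is a single entry point.*

The set $H$ need not be contained in $S$.

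**Theorem 2.** *If $f$ is concave, then $\sigma\le2V$. If $f$ is affine, then $\sigma\le V$. If $f$ is concave and there is a single entry point, then $\sigma=0$.*

The last statement recovers the known result for lot-sizing games with stationary costs.

### 5.2 Tightness of the bound

Our lower bounds share one device. A very large batch that enters very close to the destination cannot afford to wait, and it saves almost nothing on its own. With a suitable savings function, it acts as a bonus for whichever platoon passes at its date.

**Definition 2 (Extended situation).** *An extended situation consists of a set $U$ of trucks with distances $d_i\ge0$, a savings function, and bonuses $(\tau_j,U_j,\psi_j)$ for $j=1,\dots,m$. We require that*

$$\tau_1<\dots<\tau_m,\qquad U\supseteq U_1\supseteq\dots\supseteq U_m\supseteq\{i:d_i>0\},$$

*and that each $\psi_j$ is non-decreasing with $\psi_j(0)=0$. The $\tau_j$ count as dates. The extended value of $(S,\tau)$ is $v(S,\tau)$, increased by $\psi_j(|S\cap U_j|)$ if $\tau=\tau_j$.*

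Let $\tilde V$ be the largest total extended value of pairwise disjoint dated platoons. Let $\tilde V^*$ be the optimum of (2) with extended values, under the additional constraints that the platoons dated $\tau_j$ have total weight at most one for each $j$.

**Lemma 4.** *For every extended situation and every $\eta>0$, there is a platooning game with $V\le\tilde V+\eta$ and $V^*\ge\tilde V^*$. If the savings function and all the $\psi_j$ are convex, the game can be chosen with a concave $f$.*

We use this lemma to arrange three families of $q$ platoons in a cycle. Any two of the $3q$ platoons conflict, yet no truck belongs to more than $q+1$ of them.

**Theorem 3.** *For every $\varepsilon>0$, there are a concave $f$ and a platooning game with $V>0$ and $\sigma>(2-\varepsilon)V$.*

By Theorems 2 and 3, the supremum of $V^*/V$ over games with concave costs is exactly 3.

### 5.3 Sub-additive costs

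Without concavity, the exchange argument behind Lemma 2 is no longer available, and no constant bound holds.

**Theorem 4.** *For every $\rho>0$, there are a non-decreasing sub-additive $f$ and a platooning game with $V>0$ and $\sigma>\rho V$.*

In Theorems 3 and 4, the function $f$ depends on $\varepsilon$ or $\rho$. The instances have many entry points and very many trucks. They identify the limits of the model and are not meant to describe typical traffic.

## 6 Application and Insights

The Rotterdam setting of Bouchery et al. (2022) has two entry points, 43 km and 29 km from the destination. Our first example uses one of their cost functions, with $f_1=2$, $f_2=3.754$ and $f_3=5.610$ euros per km. This function is not concave.

**Example 1.** *Let $p$ be €20 per hour. Three trucks enter at 43 km. Two are ready together and the third is ready nine minutes later. The first two save €10.578 as a pair, and each of the other pairs saves €7.578. All three together save $V=10.77$ euros. Giving weight one half to each pair yields €12.867, and the dual solution $(5.289,5.289,2.289)$ shows that this is $V^*$. Hence $\sigma=2.097$ euros.* △

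**Observation 1.** *A subsidy can be small relative to cost and substantial relative to savings. In Example 1, it is below 1% of the cost and above 19% of the savings.*

**Example 2.** *Let $f_k=K+ak$ with $K>0$. Measure money in units of $K$ and time in units of $K/p$. Trucks 1, 2, 3, 4 enter at 29 km, with earliest arrival times 0, 10, 22, 32. Trucks 5 and 6 enter at 43 km, with earliest arrival times 0 and 22. Every schedule uses the date 32. The best savings for each choice of the other dates are as follows.*

| Other dates | none | 0 | 10 | 22 | 0, 10 | 0, 22 | 10, 22 | 0, 10, 22 |
|---|---|---|---|---|---|---|---|---|
| Savings | 53 | 74 | 76 | 74 | 67 | 75 | 69 | 58 |

*Thus $V=76$. The platoons $\{1,5\}$, $\{1,2\}$, $\{2,3,5,6\}$ and $\{3,4,6\}$ save 29, 19, 67 and 38, and they use each truck at most twice. Hence $V^*\ge76.5$ and the core is empty.* △

**Observation 2.** *With the two Rotterdam entry points, the core can be empty even if costs are affine and platoon length is unlimited.*

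## 7 Conclusions

We compared the subsidy needed for stable platooning with the savings that platooning generates. With two entry points, every non-linear cost function may require a subsidy. Concavity limits this subsidy to twice the savings, and no smaller constant works for all concave functions. Sub-additivity alone gives no constant limit.

Three questions remain open. First, we do not know the best constant for affine costs, which is positive and at most one. Second, the best constant for a fixed number of entry points is unknown. Third, a limit on platoon length generally destroys concavity, so Theorem 2 does not cover that case. It would be useful to know whether costs that are concave up to a length limit admit a bound independent of that limit.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Put $\pi_i=f_1d_i-\varphi_i$. Since $C(S)$ is a minimum over partitions, $\varphi$ is stable if and only if $\sum_{i\in S}\pi_i\ge v(S,\tau)$ for every dated platoon. Singletons give $\pi\ge0$. These are the dual constraints of (2), so the least value of $\sum_i\pi_i$ is $V^*$. Finally, $C(N)-\sum_i\varphi_i=\sum_i\pi_i-V$. ∎

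### A.2 Proof of Theorem 1

**Part (i).** Suppose that $f_k/k$ is non-increasing, and share the cost of each leg equally among the $n$ trucks that use it. Any $k$ of them pay $kf_n/n\le f_k$ per unit of distance, so this allocation is in the core.

Otherwise, $g(k)/k>g(k+1)/(k+1)$ for some $k$. Take one batch of $k+1$ trucks at distance 1. Then $V=g(k+1)$, while weight $1/k$ on each $k$-subset gives $(k+1)g(k)/k>V$.

**Parts (ii) and (iii).** Sufficiency in (ii) is contained in Theorem 2, whose proof does not use the present theorem. Sufficiency in (iii) is immediate, as $g=0$ gives $V=V^*=0$. For necessity, let $f$ be non-linear and let $a\ge2$ be the least integer with $g(a)>0$. The assumption in (ii) means that $a=2$.

*Case 1: $f$ is not concave.* There is $b\ge1$ with $\kappa:=\gamma(b+1)-\gamma(b+2)>0$. Take:

- two trucks $x,x'$ with time 0 and distance 1;
- a batch $A$ of $a-2$ trucks with time 0 and distance $d\le1$;
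- a batch $B$ of $b$ trucks with time $t$ and distance 1.

Put $s=d\,g(a)$ and $t=\gamma(b+1)-(s+\kappa)/2$.

If $a=2$, take $d=1$. There is then one entry point, and $t\ge0$ because $2\gamma(b+1)-\kappa=g(b+2)-g(b)\ge g(2)$. If $a>2$, take $d$ so small that $t>df_1$, which is possible since $\kappa\le\gamma(b+1)$. It then never pays for a truck of $A$ to wait.

By super-additivity, we may assume that there is one platoon per date. According to whether zero, one or two of $x,x'$ join $B$, the total value exceeds $g(b)$ by $s$, $(s+\kappa)/2$ or $s$. Weight one half on each of $A\cup\{x,x'\}$, $B\cup\{x\}$ and $B\cup\{x'\}$ gives $g(b)+s+\kappa/2$. This is larger than all three values, so the core is empty.

*Case 2: $f$ is concave.* We construct a game with two entry points.

*Step 1: choice of scale.* The function $u(k)=g(k)/k$ is non-decreasing and bounded. For $k\ge a$, convexity gives $g(k)\le\frac{k-1}{2k-1}g(2k)<g(2k)/2$.

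For $m\in\{a,2a,4a,\dots\}$ and $M=400m$, the differences $u(2M)-u(M)$ are therefore positive and tend to zero. Fix $m$ maximizing this difference, and call the maximum $\mu$. Put

$$d=\frac1{2\mu},\qquad h(k)=d\,\big(g(k)-k\,u(M)\big).$$

The function $h$ is convex, with $h(0)=h(M)=0$ and $h(2M)=M$. The choice of $m$ gives $h(4M)\le4M$ and $h(8M)\le12M$. Convexity then implies that:

- $h\le0$ on $[0,M]$, $h(3M)\le2.5M$ and $h(5M)\le6M$;
- the increments of $h$ on $[M,6M]$ are at most 6;
- the increments of $h$ on $[2M,2M+2m]$ lie between 1 and 2.

Let $\chi(k)=\delta g(k)+h(2M+k)-h(2M)$. We have $g(2m)>2g(m)$, and $h(2M+2m)-2h(2M+m)+h(2M)$ lies in $[0,m]$. We can therefore choose $\delta>0$ such that

$$\chi(2m)=2\chi(m)+1.8m.$$

It follows that $\delta g(2m)\le2\delta g(m)+1.8m$. Also, $\chi(k)\ge\delta g(k)+k$ for $k\le2m$.

*Step 2: the game.* There are five *near* batches $B_0,\dots,B_4$ of $M$ trucks at distance $d$. Their times $T_0<\dots<T_4$ have successive gaps

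$$0.95+\theta,\quad0.9,\quad0.9,\quad0.95,\qquad\text{where }\theta M=1.85m.$$

There are two *far* batches $A,A'$ of $m$ trucks at distance $d+\delta$, with times $T_1$ and $T_3$.

We compute values with $h$ in place of $d\,g$ on the last leg. This subtracts a constant per truck, so it does not affect comparisons between solutions that cover every truck exactly once.

*Step 3: integral solutions.* We show that every partition has value at most

$$\omega=0.15M+2\chi(m)-1.85m.$$

For fixed dates, the value is a convex function of the numbers of trucks that a given batch sends to the various platoons. We may therefore assume that no batch is split.

Delete the far trucks and keep the dates. At its earliest date, a single near batch has value 0, and the four adjacent pairs have values $(0.05-\theta)M$, $0.1M$, $0.1M$ and $0.05M$. Every other dated platoon of near batches has value at most $-0.2M$. Indeed, a later date costs at least $0.9M$. A non-adjacent pair and groups of three, four and five batches have waiting costs of at least $1.8M$, $2.7M$, $5.4M$ and $9M$, respectively.

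The near trucks thus yield at most $0.1M$, except in the two timetables

$$\mathcal E=\{B_0\cup B_1,\ B_2\cup B_3,\ B_4\},\qquad\mathcal O=\{B_0,\ B_1\cup B_2,\ B_3\cup B_4\},$$

taken at their earliest dates. These yield $0.15M-1.85m$ and $0.15M$.

In any partition, the far trucks add at most $2\delta g(m)+1.8m+12m$. Outside $\mathcal E$ and $\mathcal O$, the total is therefore less than $0.15M+2\delta g(m)\le\omega$, because $0.05M=20m$.

In $\mathcal E$ and $\mathcal O$, consider $k$ far trucks that travel together. Before their waiting cost is deducted, they add at most $\chi(k)$ if they join near trucks, and at most $\delta g(k)\le\chi(k)-k$ otherwise. If $A$ and $A'$ travel together, the wait of $A$ from $T_1$ to $T_3$ costs $1.8m$. Hence the far trucks add at most $2\chi(m)$, which settles $\mathcal E$.

In $\mathcal O$, no near platoon is dated $T_1$ or $T_3$. The far trucks therefore lose at least a further $0.9m+0.95m$ if they travel separately, and $1.9m$ if they travel together. The total is again at most $\omega$.

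*Step 4: a fractional solution.* Give weight one half to each of

$$B_0\cup B_1\cup A,\quad B_2\cup B_3\cup A\cup A',\quad B_4,\quad B_0,\quad B_1\cup B_2,\quad B_3\cup B_4\cup A'.$$

Every truck is covered exactly once, and the value is

$$\tfrac12\big(0.3M-1.85m+4\chi(m)-0.95m\big)=\omega+0.45m.$$

The core is therefore empty. ∎

### A.3 Proof of Lemma 2

Among the optimal solutions of (2), choose one that maximizes $\sum x_{S,\tau}\,\tau|S|$ and, subject to this, $\sum x_{S,\tau}|S|^2$. Below, we move a small weight from $S$ and $T$ to two platoons with the same dates that together cover each truck equally often. An empty platoon is dropped. Such a move preserves feasibility.

(a) Replace $S,T$ by $S\cap T$ and $S\cup T$. By (1) and the convexity of $g$, the value does not decrease. The first auxiliary sum is unchanged. The second increases unless $S$ and $T$ are nested.

(b) By (a), we may assume that $\Delta=\tau_T-\tau_S>0$. Moving $w$ from $T$ to $S$ changes the value by

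$$D_1=\Delta+\int_0^{d_w}\big(\gamma(n_S(y)+1)-\gamma(n_T(y))\big)\,dy,$$

so $D_1\le0$. Suppose that $Y=\{u\in S\setminus T:d_u\ge d_w\}$ has $k\ge1$ elements, and move $Y$ from $S$ to $T$ instead.

At a level $y>d_w$, the two new platoons coincide with $S\cap T$ and $S\cup T$, so the travel savings do not decrease. At a level $y\le d_w$, all of $Y$ is present and the savings change by

$$g(n_T+k)-g(n_T)-g(n_S)+g(n_S-k)\ \ge\ k\big(\gamma(n_T)-\gamma(n_S+1)\big).$$

The waiting cost increases by $k\Delta$. The value thus changes by at least $-kD_1\ge0$, while the first auxiliary sum increases. This contradicts our choice of solution.

(c) For affine $f$, we have $\gamma(1)=0$ and $\gamma(k)=K\ge0$ for $k\ge2$. If some $u\in S$ had $d_u\ge d_w$, the integrand in $D_1$ would be non-negative, and so $D_1>0$. ∎

### A.4 Proof of Lemma 3

Number the trucks by non-decreasing distance, and choose $S\in\mathcal F$ minimizing $\sum_{i\in S}2^i$. Then $\max T\ge\max S$ for all $T\in\mathcal F$. Call $T\in\mathcal F$ a *neighbor* if it meets $S$.

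*Neighbors with $\tau_T\le\tau_S$.* Let $e$ be a truck of $S$ with the smallest time. Since $T$ meets $S$, we have $t_e\le\tau_T$. If $e\notin T$, Lemma 2(b) applied to the pair $(T,S)$ shows that every element of $T\setminus S$ is smaller than $e\in S\setminus T$. This contradicts the choice of $S$. Hence all these neighbors, including $S$ itself, contain $e$.

*Neighbors with $\tau_T>\tau_S$.* If there are any, list them by non-decreasing date and cut the list into *runs* as follows. The first platoon of a run is its *leader*. The run continues as long as the platoons contain the largest truck of the leader.

Let $T$ be the leader of a run other than the first. Let $T'$ be any member of the preceding run, and let $c$ be the largest truck of that run's leader. Then $c\in T'\setminus T$. If some $w\in T\cap S$ were not in $T'$, we would have $t_w\le\tau_S<\tau_{T'}$, and Lemma 2(b) would give $d_c<d_w$. This is impossible because $w\le\max S\le c$. Therefore $T\cap S\subseteq T'$.

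Choose a truck $e'$ that lies in both $S$ and the last leader. By backward induction on the runs, $e'$ belongs to every platoon of every earlier run. All platoons of the last run contain the largest truck $e''$ of its leader. Thus $H=\{e,e',e''\}$ has the required property.

*Affine costs.* Let $T,T'$ be neighbors with $\tau_S<\tau_{T'}<\tau_T$. Since $\max T'\ge\max S$, Lemma 2(c) gives $T\cap S\subseteq T'$. Together with Lemma 2(a), this shows that the intersections of the later neighbors with $S$ form a chain. One truck therefore meets them all.

*One entry point.* Choose instead $S\in\mathcal F$ with the earliest date. If $\tau_{T'}\le\tau_T$, Lemma 2(b) gives $T'\subseteq T$ or $T\cap S\subseteq T'$. The intersections of all neighbors with $S$ again form a chain. ∎

### A.5 Proof of Theorem 2

Let $x$ be the solution of Lemma 2, and let $r\in\{1,2,3\}$ be the applicable bound in Lemma 3. We show that $V^*\le rV$ by the fractional local ratio argument. Lemma 1 then gives the theorem.

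Order the platoons of positive weight as $S_1,\dots,S_m$, where $S_i$ is given by Lemma 3 for the family $\{S_i,\dots,S_m\}$. Write $v_j$ and $x_j$ for the value and weight of $S_j$, and write $i\sim j$ if $S_i$ meets $S_j$. The constraints of (2) give

$$\sum_{j\ge i,\ j\sim i}x_j\le r\qquad\text{for all }i.$$

Define successively $z_j=\big(v_j-\sum_{i<j,\ i\sim j}z_i\big)^+$. Then $v_j\le\sum_{i\le j,\ i\sim j}z_i$, with equality if $z_j>0$. Multiplying by $x_j$ and summing gives $V^*\le r\sum_iz_i$.

Now scan $j=m,\dots,1$, and keep $S_j$ if $z_j>0$ and $S_j$ is disjoint from all platoons already kept. Every $i$ with $z_i>0$ satisfies $i\sim j$ for some kept $j\ge i$. Hence

$$V\ge\sum_{j\text{ kept}}v_j=\sum_{j\text{ kept}}\ \sum_{i\le j,\ i\sim j}z_i\ge\sum_iz_i.\qquad∎$$

### A.6 Proof of Lemma 4

Giving small positive distances to trucks of distance zero does not decrease any value, and it increases each value by an arbitrarily small amount. This settles the case $m=0$.

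For $m\ge1$, we remove the last bonus without decreasing $\tilde V^*$, while increasing $\tilde V$ by an arbitrarily small amount. The lemma then follows by induction. By the remark above, we may assume that $U_m=\{i:d_i>0\}$.

Let $n=|U|$, and let $\Delta>0$ be a lower bound on the gaps between distinct dates. Choose an integer $J\ge n+\psi_m(n)/\Delta$. Add a batch $B$ of $J$ trucks with time $\tau_m$ and distance $\epsilon$, where $\epsilon>0$ is smaller than all positive distances. Include $B$ in $U_1,\dots,U_{m-1}$, delete bonus $m$, and replace $g$ by

$$g'(k)=g(k)+\frac1\epsilon\,\psi_m\big((k-J)^+\big),\qquad0\le k\le J+n.$$

The added term is non-decreasing and vanishes for $k\le J$. As $J+n\le2J$, it is super-additive on this range. It is convex if $\psi_m$ is. Extend $g'$ as in Section 3.1.

Consider a dated platoon $(X\cup B',\tau)$ with $X\subseteq U$ and $B'\subseteq B$. At levels above $\epsilon$ it has at most $n\le J$ trucks, so nothing changes there. Apart from the remaining bonuses, its new value is

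$$v(X,\tau)+\psi_m\big((|X\cap U_m|+|B'|-J)^+\big)-|B'|(\tau-\tau_m)+\xi,\tag{3}$$

where $0\le\xi\le\epsilon\,g(J+n)$ and $v(\emptyset,\tau)=0$. There are three cases.

- If $\tau<\tau_m$, then $B'=\emptyset$ and the extended value is unchanged.
- If $\tau=\tau_m$, the second term of (3) is at most the old bonus of $X$, with equality if $B'=B$.
- If $\tau>\tau_m$, the second term vanishes unless $|B'|>J-n$. In that case the waiting cost of $B'$ is at least $\psi_m(n)$, which offsets it.

Deleting $B$ from any family of disjoint platoons therefore shows that $\tilde V$ has increased by at most $(J+n)\,\epsilon\,g(J+n)$. This tends to zero with $\epsilon$.

Conversely, take a fractional solution of the old situation and add $B$ to every platoon dated $\tau_m$. These platoons have total weight at most one, so the result is feasible. Its value is no smaller. ∎

### A.7 Proof of Theorem 3

Fix integers $q\ge2$ and $R\ge8$. We construct an extended situation with convex data such that

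$$\tilde V\le1+\frac2R,\qquad\tilde V^*\ge\frac{3q}{q+1}.\tag{4}$$

Since $V^*>0$ implies $V>0$, the theorem follows from Lemmas 1 and 4 by taking $q$ and $R$ large and $\eta$ small.

*Trucks.* Take $3q$ batches

$$A_1,\dots,A_q,\quad B_q,\dots,B_1,\quad D_q,\dots,D_1,$$

whose sizes, in this order, are $R^2,R^4,\dots,R^{6q}$. Let $A$, $B$ and $D$ be the unions of the three groups, and put $\Delta=R^{1-6q}/(6q)$. Take two further batches $X_1,X_2$ of $J$ trucks each, where $J\ge|A|+4|A|/\Delta$. Let $X=X_1\cup X_2$. The times and distances are as follows.

| Trucks | $A_k$ | $B$ | $D$ | $X_1$ | $X_2$ |
|---|---|---|---|---|---|
| Time | $k\Delta$ | $\Delta$ | $(q+1)\Delta$ | $(2q+\frac12)\Delta$ | $(2q+1)\Delta$ |
| Distance | 1 | 0 | 0 | 1 | 1 |

Let $g(k)=2(k-2J)^+$. Then $G(T)\le2|T\cap A|$ for every set $T$. If $G(T)>0$, then $T$ contains more than $J-|A|$ trucks from each of $X_1$ and $X_2$. Its waiting cost is then at least $(J-|A|)\Delta/2\ge2|A|$. Hence $v\le0$ for every dated platoon.

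*Bonuses.* Bonus $j$ has date $\tau_j=j\Delta$, for $j=1,\dots,3q$. We associate with it a target platoon $S_j$ and a key batch $P_j$. For $k=1,\dots,q$, these are as follows.

| $j$ | $S_j$ | $P_j$ | Trucks outside $U_j$ |
|---|---|---|---|
| $k$ | $A_k\cup B$ | $A_k$ | none |
| $q+k$ | $B_k\cup D$ | $B_k$ | $B_1,\dots,B_{k-1}$ |
| $2q+k$ | $D_k\cup A\cup X$ | $D_k$ | $B,\ D_1,\dots,D_{k-1}$ |

The sets $U_j$ are nested as required and contain $A\cup X$. Moreover, $S_j\subseteq U_j$, and $(S_j,\tau_j)$ is a dated platoon. Put $\lambda_j=R/|P_j|$ and

$$\psi_j(\ell)=\big(1-v(S_j,\tau_j)+\lambda_j(\ell-|S_j|)\big)^+.$$

This function is convex and non-decreasing. No truck waits longer than $3q\Delta\le\lambda_j/2$, so $-v(S_j,\tau_j)\le\lambda_j|S_j|/2$. As $\lambda_j|S_j|\ge R$, we have $\psi_j(0)=0$.

*The fractional value.* Each $(S_j,\tau_j)$ has extended value 1, and each truck lies in at most $q+1$ targets. Weight $1/(q+1)$ on every target proves the second inequality in (4).

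*The integral value.* Let $T$ be a platoon of positive extended value. Since $v\le0$, it is dated $\tau_j$ for some $j$ and receives a positive bonus. Its extended value is

$$1+v(T,\tau_j)-v(S_j,\tau_j)+\lambda_j\big(|T\cap U_j|-|S_j|\big),$$

which is at most

$$1+\big(G(T)-G(S_j)\big)+\lambda_j\,|(T\cap U_j)\setminus S_j|-\frac{\lambda_j}2\,|S_j\setminus T|.\tag{5}$$

By the two tables, every truck of $U_j\setminus S_j$ with time at most $\tau_j$ lies in one of the $3q$ batches that is smaller than $P_j$. These batches contain at most $2|P_j|/R^2$ trucks in total. The third term of (5) is thus at most $2/R$.

For $j\le2q$, the second term is zero because $X$ is not yet available. For $j>2q$, we have $G(S_j)=2|A|$, so the second term is at most $-2|A\setminus T|$. In both cases, the extended value of $T$ is at most $1+2/R$.

Since (5) is positive, we also have

$$|S_j\setminus T|<\frac{2(1+2/R)}{R}\,|P_j|<\frac{|P_j|}2,$$

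and $A\subseteq T$ if $j>2q$. For $j\le2q$, the key batch is the smallest batch of $S_j$. Therefore, in all cases, $T$ contains more than half of each batch $A_k$, $B_k$ or $D_k$ that lies in $S_j$.

Any two targets, equal or not, share such a batch. Any two platoons of positive extended value therefore intersect. This proves the first inequality in (4). ∎

### A.8 Proof of Theorem 4

Fix $q\ge3$. We construct an extended situation with $\tilde V=1$ and $\tilde V^*\ge q/2$. The theorem then follows from Lemmas 1 and 4.

Let $\nu=\binom q2$ and $r=q-1\le\nu$. Identify $F=\{1,\dots,\nu\}$ with the edges of the complete graph on $q$ vertices, and let $E_j\subseteq F$ consist of the $r$ edges at vertex $j$. Each $e\in F$ is a truck with $d_e=e$ and $t_e=-e^2$. For any set of trucks $S$, put

$$\Psi(S)=G(S)+\sum_{i\in S}t_i,$$

so that $v(S,\tau)=\Psi(S)-\tau|S|$.

We add disjoint sets of trucks $Y_1,\dots,Y_q$ one at a time, modifying $g$ and keeping all data integral. After step $j$, the following will hold.

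1. All times are negative, and $v(S,\tau)\le0$ whenever $\tau\ge\max_{i\in S}t_i$.
2. We have $g(k)=0$ for $k\le\nu$, and $2\nu d_i+t_i\le0$ for every truck $i\notin F$.
3. For each $l\le j$, the set $S_l=Y_l\cup E_l$ is the unique maximizer of $\Psi$ among sets of its cardinality.

Initially the set of trucks is $F$, the function $g$ is zero, and these properties hold with $j=0$.

*Step $j$.* Let $U$ be the current set of trucks, $n=|U|$, and $D$ the largest distance in $U$. Put $a=11n$, let $s$ be a large multiple of $D$, and put $P=2nas/D$. The set $Y_j$ consists of $a$ trucks at distance $2D$, with times $-s,-2s,\dots,-as$.

Write $E_j=\{e_1>\dots>e_r\}$. Define $g'(k)=g(k)$ for $k<a$, and

$$g'(a+i)=P+g(i)+2\sum_{l\le\min\{i,r\}}e_l,\qquad0\le i\le n.$$

If $P\ge g(a+n)$, this function is super-additive on $\{0,\dots,a+n\}$. For two arguments below $a$, this follows from $g'\ge g$. For arguments $a+i$ and $k\le n-i$, it follows from $g(i)+g(k)\le g(i+k)$. Extend $g'$ as in Section 3.1, and use it in place of $g$.

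Write $O(1)$ for terms that stay bounded as $s\to\infty$. By (1),

$$G(S)=P\,d_{(a)}(S)+O(1).$$

We check the three properties for large $s$. Property 2 is immediate.

For Property 1, subsets of $U$ are unaffected and singletons save nothing. A platoon that meets $Y_j$ and has between 2 and $a-1$ trucks saves $O(1)$ and has a waiting cost of at least $s-O(1)$. A platoon with at least $a$ trucks contains at least $10n$ trucks of $Y_j$, so its waiting cost is at least $\binom{10n}2s\ge45n^2s$. It saves at most $2DP+O(1)=44n^2s+O(1)$.

For Property 3 with $l<j$, we have $|S_l|\le n<a$. Any set of this size that meets $Y_j$ has $\Psi\le-s+O(1)$, so $S_l$ remains the unique maximizer.

Now consider sets of size $a+r$. Those that contain $Y_j$ have

$$\Psi=2DP+\sum_{i\in Y_j}t_i+O(1).$$

Any other set of this size omits between 1 and $n$ trucks of $Y_j$ and has $d_{(a)}\le D$. For such a set,

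$$\Psi\le DP+\sum_{i\in Y_j}t_i+nas+O(1).$$

Since $DP=2nas$, every maximizer contains $Y_j$. Let $x_1,\dots,x_r$ be its other trucks, ordered by non-increasing distance. By (1) and Property 2,

$$\Psi=\Psi(Y_j)+\sum_{l=1}^r\big(2e_l\,d_{x_l}+t_{x_l}\big).$$

The $l$-th term equals $e_l^2-(e_l-x_l)^2$ if $x_l\in F$, and it is non-positive otherwise. The unique maximizer therefore has $x_l=e_l$ for all $l$. This completes step $j$.

*Bonuses.* After step $q$, choose dates $\tau_1<\dots<\tau_q$ with $\tau_1\ge1+\max\Psi-\min\Psi$. Let every $U_j$ be the set of all trucks. Put $\psi_j(k)=1-v(S_j,\tau_j)$ for $k\ge|S_j|$, and $\psi_j(k)=0$ otherwise.

By Property 1, a platoon $T$ of positive extended value is dated $\tau_j$ for some $j$ and has $|T|\ge|S_j|$. Its extended value is

$$1+\Psi(T)-\Psi(S_j)-\tau_j\big(|T|-|S_j|\big).$$

By the choice of $\tau_1$, Property 3 and integrality, this is positive only for $T=S_j$, where it equals 1.

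The sets $S_1,\dots,S_q$ intersect pairwise, so $\tilde V=1$. Each truck lies in at most two of them, so $\tilde V^*\ge q/2$. ∎
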